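# Consistency of Additive Continuous-time System Identification without a Bound on the Interpolation Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Refined instrumental variables can estimate a continuous-time system directly as a sum of low-order transfer functions. The available consistency theorem assumes that an interpolation error, which depends on the unknown system, is small. This paper studies stable single-input single-output systems with $d$ parameters, zero-order hold inputs, and poles below the Nyquist frequency. In open loop, the modified normal matrix is shown to be generically nonsingular if and only if the excitation has order at least $d$, however large the interpolation error. With the order counted at frequencies that the controller does not block, the same holds in closed loop for multisine references. It also holds for general references if the controller is stable up to one integrator and the loop tolerates any gain reduction. In open loop and in any stable closed loop, order $d$ gives local consistency for almost every system. With order $d+1$, a residual test yields a globally consistent estimator on compact parameter sets, again for almost every system. A two-mode example shows that $d+1$ cannot be lowered in general.

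## 1. Introduction

Flexible structures and motion systems are naturally described by a sum of modes. A continuous-time model of this form has few parameters, since it retains the relative degree of each mode. These constraints become transcendental after sampling, so discrete-time identification theory does not apply to them directly.

Refined instrumental variable methods are a standard way of fitting continuous-time models to sampled data [2, 3]. Their generic consistency was studied in [5] with the analytic-function method of [4]. The regressor filters a sampled output whose intersample behavior is unknown, and the analyses in [6, 7] assume that the resulting interpolation error is small in norm. For a single transfer function of relative degree at most one, the iterations can instead be related to their discrete-time counterparts [9].

González, Classens, Rojas, Welsh and Oomen [1] extended these methods to additive models; a multivariable version is given in [8]. Their main result, Theorem 2 of [1], states that the modified normal matrix is generically nonsingular and that the true parameter is the only asymptotic converging point. It has three main hypotheses:

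- the interpolation error is smaller than a certain minimum singular value;
- the iterations converge to a block-diagonal matrix;
- the excitation has order $2n$, where $n$ is the system order, plus the controller order in closed loop.

The first hypothesis involves the unknown system and can be violated by a change of output units. Imposed at a converging point, it also excludes by assumption the spurious solutions that output error problems can have [10].

The least excitation needed by rational discrete-time model structures was determined in [11]. For abstract analytic models, the number of experiments needed for identification is studied in [12, 13], where some or all of the experiments are generic. Here the sampling period and the excited frequencies are arbitrary and fixed. With $d$ denoting the number of parameters, our contributions are the following.

**C1.** We prove generic nonsingularity without the norm condition, under excitation of order $d$, which is necessary. This covers every open-loop experiment and two classes of closed-loop experiments.

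**C2.** We show that block-diagonality is automatic. With excitation of order $d$, and for almost every system, the estimating equation has a locally unique consistent solution, to which a Gauss–Newton variant of the iterations converges locally.

**C3.** With excitation of order $d+1$, and for almost every system, we give a test computed from the data that is necessary and sufficient for consistency on a compact parameter set. Order $d$ is not enough in general.

For $K$ second-order modes without zeros, the orders in C2 and C3 are $3K$ and $3K+1$, compared with $4K$ in [1]. The proof of C1 uses aliasing to treat continuous-time and discrete-time poles as independent variables. The proof of C3 borrows the use of tangent hyperplanes from the geometry of secant varieties [14], and an argument with differential forms from Ax [15].

Section 2 gives the setup and Section 3 the iterations. Section 4 contains the main theorem, Section 5 two examples, and Section 6 the conclusions. The technical lemmas are in the Appendix.

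## 2. System and Model Setup

The input is constant between the instants $t_k=kh$, and the measured output is

$$y(t_k)=G(p,\beta^*)u(t_k)+v(t_k),\qquad G(p,\beta)=\sum_{i=1}^K\frac{B_i(p)}{A_i(p)},\tag{1}$$

where $p$ is the derivative operator and

$$A_i(p)=1+a_{i,1}p+\dots+a_{i,n_i}p^{n_i},\qquad B_i(p)=b_{i,0}+\dots+b_{i,m_i}p^{m_i}.\tag{2}$$

Here $n_i\ge1$ and $m_i\le n_i$. The number $n_0$ of indices with $m_i=n_i$ is zero or one. The vector $\theta_i$ lists the $a_{i,j}$ followed by the $b_{i,j}$, and $\beta\in\mathbb R^d$ stacks the $\theta_i$. Thus

$$n=\sum_{i=1}^K n_i,\qquad d=\sum_{i=1}^K(n_i+m_i+1),\qquad n+1\le d\le 2n+n_0 .$$

We write $[\![H]\!](q)$ for the zero-order hold (ZOH) equivalent of $H(p)$, with $q$ the forward shift. Set $G_{\mathrm d,i}=[\![B_i/A_i]\!]$ and $G_{\mathrm d}=\sum_iG_{\mathrm d,i}$. An asterisk denotes evaluation at $\beta^*$.

In closed loop, $u=C(q)(r-y)$ for a known proper controller $C$, and we put $S=C/(1+G_{\mathrm d}C)$. In open loop we put $r=u$ and $S=1$.

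As in [1], the system and the models belong to the open set $\mathcal A$ of *admissible* vectors, defined by three requirements:

- each $A_i$ has degree $n_i$ and zeros in the strip $\operatorname{Re}p<0$, $|\operatorname{Im}p|<\pi/h$;
- the $A_i$ are pairwise coprime, and each $A_i$ is coprime with $B_i$;
- in closed loop, the interconnection of $G_{\mathrm d}$ and $C$ is well posed and internally stable.

The map $H\mapsto[\![H]\!]$ is injective on proper rational functions with poles in this strip, because distinct poles $\lambda$ give distinct exponentials $e^{\lambda hk}$ in the sampled step response.

**Remark 1.** No experiment separates $\beta^*$ from the other members of
$$\mathcal E(\beta^*)=\{\beta\in\mathcal A:G(p,\beta)=G(p,\beta^*)\}.$$
This set is finite, since its members differ only in how the partial fractions are assigned to the submodels. Global consistency means convergence to $\mathcal E(\beta^*)$. *Generic* and *almost every* refer to Lebesgue measure.

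## 3. Stationary Points and Instrumental Variable Iterations

The gradient $\psi=\partial G_{\mathrm d}/\partial\beta$ has the blocks

$$\psi_i=\Big[\!\!\Big[\Big(\frac{-pB_i}{A_i^2},\dots,\frac{-p^{n_i}B_i}{A_i^2},\frac1{A_i},\dots,\frac{p^{m_i}}{A_i}\Big)^{\!\top}\Big]\!\!\Big].\tag{3}$$

With the instrument $\hat\varphi=\psi Sr$ and the residual $\varepsilon=y-G_{\mathrm d}u$, the estimator of [1] solves

$$g_N(\beta):=\frac1N\sum_{k=1}^N\hat\varphi(t_k,\beta)\varepsilon(t_k,\beta)=0.\tag{4}$$

Let $\tilde y_i=y-\sum_{l\ne i}G_{\mathrm d,l}u$. The vectors $\varphi$ and $\Upsilon$ stack, respectively,

$$\varphi_i=\big(-[\![p/A_i]\!]\tilde y_i,\dots,-[\![p^{n_i}/A_i]\!]\tilde y_i,\ [\![1/A_i]\!]u,\dots,[\![p^{m_i}/A_i]\!]u\big)^\top,\qquad \Upsilon_i=[\![1/A_i]\!]\tilde y_i .$$

The modified normal matrix is $M_N=N^{-1}\sum_k\hat\varphi\varphi^\top$. The iterations of [1] compute

$$\mathcal B^{j+1}=M_N(\beta^j)^{-1}\frac1N\sum_{k=1}^N\hat\varphi(t_k,\beta^j)\Upsilon^\top(t_k,\beta^j)\tag{5}$$

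and read $\beta^{j+1}$ from the diagonal blocks of $\mathcal B^{j+1}$.

**Lemma 1.** *The iterations (5) satisfy*
$$\beta^{j+1}=\beta^j+M_N(\beta^j)^{-1}g_N(\beta^j).\tag{6}$$
*If $\beta^j\to\bar\beta\in\mathcal A$, then $\bar\beta$ solves (4) and $\mathcal B^j$ tends to a block-diagonal matrix.*

*Proof.* Since $\Upsilon_i=\varphi_i^\top\theta_i+\varepsilon$, we have
$$\mathcal B^{j+1}=\operatorname{diag}(\theta_1^j,\dots,\theta_K^j)+M_N^{-1}g_N\,[1,\dots,1].$$
This gives (6). If $\beta^j$ converges, the last term tends to zero, and so does $g_N(\beta^j)=M_N(\beta^j)(\beta^{j+1}-\beta^j)$. □

We also consider the Gauss–Newton variant

$$\beta^{j+1}=\beta^j+\Pi_N(\beta^j)^{-1}g_N(\beta^j),\qquad \Pi_N=\frac1N\sum_{k=1}^N\hat\varphi\,(\psi u)^\top.\tag{7}$$

Its converging points in $\mathcal A$ solve the same equation (4).

## 4. Consistency Analysis

We make explicit the ergodic property that is used in [1] for independent quasi-stationary signals. Signals are zero for $k\le0$, and $\mathbb T$ is the unit circle.

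**Assumption 1 (Stationarity and uncorrelatedness).** There is a finite measure $\mu$ on $\mathbb T$ such that, with probability one and for all integers $a,b\ge0$,

$$\frac1N\sum_{k=1}^Nr(t_{k-a})r(t_{k-b})\to\int q^{b-a}d\mu,\qquad \frac1N\sum_{k=1}^Nr(t_{k-a})v(t_{k-b})\to0,$$

and $N^{-1}\sum_kv(t_k)^2$ is bounded.

Let $\mathcal Z$ be the support of $\mu$, with the zeros of $C$ removed in closed loop. The *excitation order* is $\nu=|\mathcal Z|\le\infty$. In open loop this is the usual order of persistent excitation. In closed loop, the zeros of $S$ on $\mathbb T$ are those of $C$.

On compact subsets of $\mathcal A$, all our filters and their parameter derivatives have impulse responses with a common exponential bound. Expand them and apply the Cauchy–Schwarz inequality and dominated convergence. With probability one, $M_N$, $\Pi_N$ and $g_N$ then converge uniformly on such sets, together with their derivatives, to

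$$M(\beta^*,\beta)=\int\psi(q)w(q^{-1})^\top S(q)S^*(q^{-1})\,d\mu,\tag{8}$$

$$\Pi(\beta)=\int\psi(q)\psi(q^{-1})^\top S(q)S^*(q^{-1})\,d\mu,\qquad g(\beta)=\int\psi(q)S(q)E(q^{-1})\,d\mu .\tag{9}$$

Here $E=(G^*_{\mathrm d}-G_{\mathrm d})S^*$, and $w$ stacks

$$w_i=\big(-[\![p/A_i]\!]H_i,\dots,-[\![p^{n_i}/A_i]\!]H_i,\ [\![1/A_i]\!],\dots,[\![p^{m_i}/A_i]\!]\big)^\top,\qquad H_i=G_{\mathrm d}^*-\sum_{l\ne i}G_{\mathrm d,l}.$$

Let $\tilde M$ be (8) with each $[\![p^j/A_i]\!]H_i$ replaced by $[\![p^jB_i^*/(A_iA_i^*)]\!]$. The norm condition of [1] reads

$$\|M-\tilde M\|_2<\sigma_{\min}(\tilde M).\tag{10}$$

Direct substitution gives $g(\beta)=\tilde M(\beta^*-\beta)$. Hence (10) fails at every zero of $g$ other than $\beta^*$, and assuming it at a converging point amounts to excluding those zeros. We use instead the computable statistic

$$T_N(\beta)=\sum_{\tau=0}^{N-1}2^{-\tau}\Big|\frac1N\sum_{k=1}^N\varepsilon(t_k,\beta)r(t_{k-\tau})\Big|.\tag{11}$$

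**Theorem 1.** *Consider the setup of Section 2 under Assumption 1. The following statements hold without condition (10).*

1. *If $\nu<d$, then $M$ is singular everywhere. If $\nu\ge d$, then $M(\beta^*,\beta)$ is nonsingular for almost every $(\beta^*,\beta)\in\mathcal A\times\mathcal A$, and $M(\beta^*,\beta^*)$ is nonsingular for almost every $\beta^*\in\mathcal A$, in each of these settings:*

   *(a) open loop;*

   *(b) closed loop with $\nu<\infty$;*

   *(c) closed loop where $C$ is stable apart from at most one simple pole at $q=1$, and $\mathcal A$ is replaced by the set $\mathcal A_1$ of admissible vectors for which $C$ stabilizes $sG_{\mathrm d}$ for all $s\in(0,1]$.*

2. *Let $\nu\ge d$, in open or closed loop. Almost every $\beta^*\in\mathcal A$ is the center of a closed ball $\mathcal U\subset\mathcal A$ with the following property. With probability one, for all large $N$, equation (4) has exactly one solution $\hat\beta_N$ in $\mathcal U$, the iterations (7) converge to it from every point of $\mathcal U$, and $\hat\beta_N\to\beta^*$. Any converging point of (5) in $\mathcal U$ equals $\hat\beta_N$.*

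3. *Let $\nu\ge d+1$, in open or closed loop. For almost every $\beta^*\in\mathcal A$ and every compact $\Omega\subset\mathcal A$, with probability one, every sequence $\bar\beta_N\in\Omega$ satisfies*
$$\operatorname{dist}\big(\bar\beta_N,\mathcal E(\beta^*)\big)\to0\iff T_N(\bar\beta_N)\to0 .$$

4. *If $\nu\ge2n+n_0$, the conclusions of Statements 2 and 3 hold for every $\beta^*\in\mathcal A$.*

**Remark 2.** Setting (b) covers periodic and multisine references with any stabilizing controller. Setting (c) covers general references with PID control, provided the loop is not conditionally stable.

For the remaining closed loops we obtain Statement 1 only after adding to the reference an uncorrelated multisine with $d$ lines that are not zeros of $C$. Then $\det M$ is a polynomial in the power of the multisine, and its leading coefficient is generically nonzero by (b). By Fubini's theorem, the conclusion holds for almost every power. Statements 2–4 need no such restriction.

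*Proof of Statement 1, Part (a).* If $\nu<d$, then in any setting (8) is a sum of fewer than $d$ matrices of rank at most one. Assume from now on that $\nu\ge d$.

Vectors with multiple poles form a null set and can be ignored. For simple poles, Appendix A.1 gives explicit vectors $V$ and $W$ that differ from $\psi$ and $w$ by invertible constant matrices. Put $\Delta=\prod_{k<l}(q_k-q_l)$ and

$$\Theta(q_1,\dots,q_d)=\frac{\det[V(q_k)]_{k=1}^d\,\det[W(q_k^{-1})]_{k=1}^d}{|\Delta|^2}.\tag{12}$$

Both determinants are holomorphic and antisymmetric, so $\Theta$ extends continuously to $\mathbb T^d$. The integral Cauchy–Binet (Andréief) formula gives, for any complex measure $\mu'$,

$$\det\int V(q)W(q^{-1})^\top d\mu'=\frac1{d!}\int\Theta\,|\Delta|^2\,d\mu'^{\otimes d}.\tag{13}$$

In open loop $\mu'=\mu$, and $|\Delta|^2d\mu^{\otimes d}$ is a nonzero positive measure because $\nu\ge d$. By Lemma 4(ii), for each choice of nonzero numerators, (13) is nonzero for almost all denominators. This holds both for pairs and on the diagonal $\beta=\beta^*$. Fubini's theorem completes the proof. □

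*Proof of Statement 1, Part (b).* Now $d\mu'=S(q)S^*(q^{-1})d\mu$ is carried by the finite set $\mathcal Z$. Thus (13) is a rational function of the numerators, the poles $\lambda_j$ and the discrete-time poles $z_j$ of the system and the model. By Lemma 2, it suffices to find one point where the system and the model coincide and this function is finite and nonzero. At that point, neither $z_j=e^{\lambda_jh}$ nor closed-loop stability is required.

Take the real point of Lemma 4(i) with $B_i=B_i^*$. For each $\zeta\in\mathcal Z$, $G_{\mathrm d}(\zeta)$ is a nonconstant function of the variables. A small real perturbation therefore makes every $S(\zeta)$ finite, while preserving $\operatorname{Re}(\Theta/c)>0$. Then $\mu'=|S|^2\mu$ is positive with at least $d$ atoms, so (13) is nonzero. □

*Proof of Statement 1, Part (c).* Multiply all numerators by $s>0$, and let $S_s=C/(1+sG_{\mathrm d}C)$. This leaves $V$ unchanged and only rescales entries of $W$. We claim that, for suitably normalized numerators,

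$$S_s(q)S_s^*(q^{-1})=\gamma_s(q)\,(1+O(s))\quad\text{uniformly on }\mathbb T\text{ as }s\to0,\tag{14}$$

where $\gamma_s\ge0$ is positive on $\mathcal Z$ and does not depend on the parameters.

If $C$ is stable, take $\gamma_s=|C|^2$ with any normalization. Otherwise write $C=C_0/(1-q^{-1})$, with $C_0$ stable and $C_0(1)\neq0$. For small $s$, one closed-loop pole equals $1-sG(0)C_0(1)+O(s^2)$. It is exactly $1$ if $G(0)=0$, so $G(0)C_0(1)>0$ on $\mathcal A_1$. As $G(0)=\sum_ib_{i,0}$, we can normalize the numerators of the system and the model by positive factors so that this product is $1$. On $\mathbb T$ we then have
$$G_{\mathrm d}C_0-1=O(|1-q^{-1}|),\qquad |1-q^{-1}|\le|1-q^{-1}+s|.$$
Hence (14) holds with $\gamma_s=|C_0|^2/|1-q^{-1}+s|^2$.

Let $P_s$ be the probability measure proportional to $|\Delta|^2d(\gamma_s\mu)^{\otimes d}$. Along some sequence $s\to0$ it converges weakly to a probability measure $P$, which does not depend on the parameters. Along this sequence, (13) divided by a positive constant equals
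$$\int\Theta\,(1+O(s))\,dP_s\longrightarrow\int\Theta\,dP .$$
By Lemma 4(ii), the limit is nonzero for almost all denominators. For these, $\det M\neq0$ at arbitrarily small values of $s$.

Finally, scale the numerators of the system and the model separately. Each factor ranges over an interval starting at zero on which the vector stays in $\mathcal A_1$. The function $\det M$ is analytic in the two factors and not identically zero, so it is nonzero almost everywhere. Fubini's theorem gives the claim for pairs. The diagonal is treated in the same way with one factor. □

*Proof of Statement 2.* Choose distinct $\zeta_1,\dots,\zeta_d\in\mathcal Z$. Lemma 4(ii), applied to a point mass, shows that $\det[\psi(\zeta_k,\beta^*)]\ne0$ for almost every $\beta^*$. For such $\beta^*$, the Gram matrix $\Pi(\beta^*)$ is positive definite.

The rest is the classical local argument for Gauss–Newton iterations. By (9), $g(\beta^*)=0$ and $g'(\beta^*)=-\Pi(\beta^*)$. The map $\Gamma(\beta)=\beta+\Pi(\beta)^{-1}g(\beta)$ therefore fixes $\beta^*$ and has zero derivative there. Choose $\mathcal U$ so that $\Pi$ is invertible and $\|\Gamma'\|\le1/4$ on it.

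The map $\Gamma_N$ defined by (7) converges to $\Gamma$ in $C^1(\mathcal U)$. For large $N$ it maps $\mathcal U$ into itself with Lipschitz constant $1/2$. Its unique fixed point $\hat\beta_N$ is the only solution of (4) in $\mathcal U$, attracts all of $\mathcal U$, and satisfies
$$\|\hat\beta_N-\beta^*\|\le2\|\Gamma_N(\beta^*)-\beta^*\|\to0.$$
The last assertion follows from Lemma 1. □

*Proof of Statement 3.* By the argument leading to (8), $T_N$ converges uniformly on $\Omega$ to the continuous function
$$T(\beta)=\sum_{\tau\ge0}2^{-\tau}\Big|\int E(q)q^\tau d\mu\Big|.$$
Clearly $T=0$ on $\mathcal E(\beta^*)$. Conversely, let $T(\beta)=0$. Since $E(q^{-1})$ is a uniformly convergent power series in $q$ on $\mathbb T$, we obtain $\int|E|^2d\mu=0$. Thus $G_{\mathrm d}=G^*_{\mathrm d}$ on $\mathcal Z$. By Lemma 5, for almost every $\beta^*$ this forces $\beta\in\mathcal E(\beta^*)$. The equivalence now follows from compactness of $\Omega$. □

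*Proof of Statement 4.* The function $G_{\mathrm d}-G_{\mathrm d}^*$ has a numerator of degree at most $2n+n_0-1$. If it vanishes on $\mathcal Z$, it is zero, and so $G=G^*$. This replaces Lemma 5.

Likewise, suppose that $x^\top\psi$ vanishes on $\mathcal Z$. Write $x^\top\psi=[\![\sum_iQ_i/A_i^2]\!]$ with $\deg Q_i\le n_i+m_i$. The same degree count gives $\sum_iQ_i/A_i^2=0$. The $A_i$ are pairwise coprime and at most one term fails to be strictly proper, so every $Q_i$ is zero. Coprimeness of $A_i$ and $B_i$ then gives $x=0$, as in Appendix A.1. Hence $\Pi(\beta^*)$ is positive definite for every $\beta^*$. □

The theorem yields an estimator that needs neither a good initial value nor a convergence hypothesis.

**Corollary 1.** *Let $\Omega\subset\mathcal A$ be compact with $\beta^*$ in its interior, and fix a dense sequence in $\Omega$. Run (7) from the first $\ell_N$ points of this sequence, where $\ell_N\to\infty$. Among the converging points in $\Omega$, select one with the smallest $T_N$. Under Assumption 1, with probability one this estimate exists for large $N$ and converges to $\mathcal E(\beta^*)$. This holds for almost every $\beta^*$ if $\nu\ge d+1$, and for every $\beta^*$ if $\nu\ge2n+n_0$.*

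*Proof.* Some starting point lies in $\mathcal U$, so $\hat\beta_N$ is a candidate for large $N$. The selected value of $T_N$ is at most $T_N(\hat\beta_N)$, which tends to zero. Statement 3 or 4 applies. □

## 5. Examples

### 5.1 Failure of the norm condition

Consider $G=b/(ap+1)$ in open loop, with $\beta=\beta^*$ and $\nu\ge2$. Put $z=e^{-h/a}$. The first entries of $\psi$ and $w$ are
$$\frac{bzh}{a^2}\,\frac{1-q}{(q-z)^2}\qquad\text{and}\qquad\frac{b(1-z)}{a}\,\frac{1-q}{(q-z)^2},$$
and their second entries agree. Hence $\tilde M=\Pi$ and $M=\Pi\operatorname{diag}(\kappa,1)$, where $\kappa=(e^{h/a}-1)a/h>1$. It follows that
$$\|M-\tilde M\|_2\ge(\kappa-1)\Pi_{11},\qquad\sigma_{\min}(\tilde M)\le\min(\Pi_{11},\Pi_{22}).$$

Condition (10) thus fails for every input once $h\ge1.26a$. It also fails for any given $h$ once $|b|$ is large, since $\Pi_{11}$ is proportional to $b^2$ and $\Pi_{22}$ does not depend on $b$. Nevertheless, $M$ is nonsingular in all these cases.

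### 5.2 Order $d$ does not suffice in Statement 3

Consider the two-mode model
$$G(p)=\sum_{i=1}^2\frac{k_i}{p^2+s\sigma_ip+x_i},$$
with a small fixed $s>0$. Excite it in open loop at the frequencies $\omega=\sqrt x$, $x=3,2,1$, so that $\nu=d=6$. As $s\to0$, the quantities $\operatorname{Re}G(\mathrm i\omega)$ and $-\operatorname{Im}G(\mathrm i\omega)/(s\omega)$ converge, with their parameter derivatives, to

$$\sum_i\frac{k_i}{x_i-x}\qquad\text{and}\qquad\sum_i\frac{k_i\sigma_i}{(x_i-x)^2}.\tag{15}$$

Substitution shows that the six numbers (15) agree at the following two points.

| | $(x_1,k_1,\sigma_1)$ | $(x_2,k_2,\sigma_2)$ |
|---|---|---|
| First point | $(4,\,-1,\,4679)$ | $(5,\,12,\,7668)$ |
| Second point | $(6,\,30,\,10350)$ | $(7,\,-20,\,12940)$ |

The Jacobian of (15) is nonsingular at the first point. To see this, use $k_i$, $k_i\sigma_i$ and $x_i$ as coordinates. The columns for $k_i$ and $k_i\sigma_i$ are independent, and are annihilated by $(1,-6,6)$ in the first group of rows and by $(17,-180,252)$ in the second. Applying these two vectors to the columns for $x_i$ leaves the determinant $k_1k_2(46\sigma_1-29\sigma_2)/144\ne0$.

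Also, $G_{\mathrm d}(e^{\mathrm i\omega h})\to G(\mathrm i\omega)$ with its parameter derivatives as $h\to0$. Choose $s$ small and then $h$ small. By the inverse function theorem, every system near the second point has the same sampled frequency response on $\mathcal Z$ as some system near the first. The latter has different poles, yet it is a zero of both $g$ and $T$. The conclusion of Statement 3 therefore fails on an open set of systems.

## 6. Conclusions

For stable additive systems with ZOH inputs, generic consistency does not depend on a small interpolation error. Excitation of order $d$ gives local consistency, and order $d+1$ gives global consistency through a residual test, for almost every system in open or closed loop. The modified normal matrix of [1] is generically nonsingular at order $d$ in open loop and in the two closed-loop settings of Theorem 1.

Nonsingularity for the remaining closed loops is left open, apart from Remark 2. Convergence has been proved for the variant (7), and not for (5) itself. Marginally stable systems have not been treated.

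## References

[1] R. A. González, K. Classens, C. R. Rojas, J. S. Welsh, T. Oomen. Identification of additive continuous-time systems in open and closed loop. arXiv:2401.01263, 2024.

[2] P. C. Young, A. J. Jakeman. Refined instrumental variable methods of recursive time-series analysis. Part III. *Int. J. Control*, 31, 1980.

[3] M. Gilson, H. Garnier, P. C. Young, P. Van den Hof. Instrumental variable methods for closed-loop continuous-time model identification. In *Identification of Continuous-time Models from Sampled Data*. Springer, 2008.

[4] T. Söderström, P. Stoica. *Instrumental Variable Methods for System Identification*. Springer, 1983.

[5] S. Pan, R. A. González, J. S. Welsh, C. R. Rojas. Consistency analysis of the simplified refined instrumental variable method for continuous-time systems. *Automatica*, 113, 2020.

[6] S. Pan, J. S. Welsh, R. A. González, C. R. Rojas. Consistency analysis of the closed-loop SRIVC estimator. arXiv:2103.12338, 2021.

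[7] R. A. González, S. Pan, C. R. Rojas, J. S. Welsh. Consistency analysis of refined instrumental variable methods for continuous-time system identification in closed-loop. *Automatica*, 166, 2024.

[8] R. A. González, M. van der Hulst, K. Classens, T. Oomen. Statistically optimal structured additive MIMO continuous-time system identification. arXiv:2505.14169, 2025.

[9] R. A. González, C. R. Rojas, S. Pan, J. S. Welsh. On the relation between discrete and continuous-time refined instrumental variable methods. *IEEE Control Syst. Lett.*, 7, 2023.

[10] T. Söderström. On the uniqueness of maximum likelihood identification. *Automatica*, 11, 1975.

[11] M. Gevers, A. S. Bazanella, X. Bombois, L. Mišković. Identification and the information matrix: how to get just sufficiently rich? *IEEE Trans. Autom. Control*, 54, 2009.

[12] E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, 12, 2002.

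[13] When can one identify $r$ parameters with $r+1$ experiments in which the first $r$ are predetermined? Preprint, arXiv:2612.47474.

[14] L. Chiantini, C. Ciliberto. Weakly defective varieties. *Trans. Amer. Math. Soc.*, 354, 2002.

[15] J. Ax. On Schanuel's conjectures. *Ann. of Math.*, 93, 1971.

[16] M. Rosenlicht. On Liouville's theory of elementary functions. *Pacific J. Math.*, 65, 1976.

## Appendix A. Technical Lemmas

Rescaling time multiplies each parameter by a constant, so we take $h=1$.

### A.1 Pole coordinates

Suppose that the poles $\lambda_1,\dots,\lambda_n$ are simple, and let $I_i$ index those of $A_i$. Put
$$z_j=e^{\lambda_j},\qquad f_z(q)=\frac{1-z}{q-z},\qquad f_j=f_{z_j},\qquad f_j'=\partial_zf_z\big|_{z=z_j}.$$
Then $[\![(1-p/\lambda_j)^{-1}]\!]=f_j$, and

$$G_{\mathrm d}=c_0+\sum_{j=1}^nc_jf_j,\qquad c_j=\frac{B_i(\lambda_j)}{\prod_{l\in I_i\setminus\{j\}}(1-\lambda_j/\lambda_l)}\quad(j\in I_i),\tag{A.1}$$

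where $c_0=G(\infty)$ is zero if $n_0=0$. Let $\rho_i=\max\{n_i-m_i-1,0\}$. Since $(1-p/\lambda)^{-1}=-\sum_{k\ge1}\lambda^kp^{-k}$, the relative degree constraint on block $i$ says that

$$\sum_{j\in I_i}c_jQ(\lambda_j)=0\quad\text{for all polynomials }Q\text{ with }Q(0)=0,\ \deg Q\le\rho_i.\tag{A.2}$$

Split $I_i=J_i\cup L_i$ with $|L_i|=\rho_i$, and let $J=\bigcup_iJ_i$. Each $J_i$ is nonempty, and $d=n_0+|J|+n$. For $l\in L_i$, let $\ell_l$ be the polynomial of degree at most $\rho_i$ that equals $1$ at $\lambda_l$ and vanishes at $0$ and at the other $\lambda_k$, $k\in L_i$. Define

$$\alpha_j=f_j-\sum_{l\in L_i}\ell_l(\lambda_j)f_l\quad(j\in J_i),\qquad \alpha^\circ_j=z_jf_j'-\sum_{l\in L_i}\ell_l'(\lambda_j)f_l\quad(j\in I_i).$$

The vector $V$ lists the constant $1$ (only if $n_0=1$), all $\alpha_j$, and all $\alpha^\circ_j$. The vector $W$ is obtained from $V$ by replacing $\alpha^\circ_j$, $j\in I_i$, with $(1-f_j)H_i$.

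These vectors differ from $\psi$ and $w$ by invertible constant matrices. Indeed, if $Q_1B_i=Q_2A_i$ with $\deg Q_1\le n_i$ and $Q_1(0)=0$, coprimeness gives $Q_1=Q_2=0$. The functions inside the brackets in (3) are therefore a basis of $\{Q/A_i^2:\deg Q\le n_i+m_i\}$. Expand this space in the functions $(1-p/\lambda_j)^{-1}$ and their $\lambda_j$-derivatives, and impose the relative degree as in (A.2). Its ZOH image then has the block-$i$ entries of $V$ as a basis. Similarly, the $[\![p^l/A_i]\!]$, $0\le l\le m_i$, span the same space as the $\alpha_j$, $j\in J_i$, together with $1$ if $m_i=n_i$. The $[\![p^l/A_i]\!]$, $1\le l\le n_i$, span the same space as the $1-f_j$, $j\in I_i$.

All these formulas still make sense when $\lambda$ and $z$ are independent variables.

### A.2 Generic nonsingularity

**Lemma 2 (Separation of the poles).** *Let $\Phi(\lambda,z)$ be a polynomial in $\lambda$ whose coefficients are holomorphic on the polydisc $|z_j|<1$. If $\Phi(\lambda,e^\lambda)$ vanishes on a nonempty open subset of $\{\operatorname{Re}\lambda_j<0\}$, then $\Phi\equiv0$.*

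*Proof.* By the identity theorem, $\Phi(\lambda,e^\lambda)$ vanishes whenever all $\operatorname{Re}\lambda_j<0$. For fixed $z$ with nonzero entries, the polynomial $\Phi(\cdot,z)$ thus vanishes on a translate of $2\pi\mathrm i\,\mathbb Z^n$. It must be zero. □

Near a real parameter vector with simple poles, the poles and the numerator coefficients $B$ are holomorphic coordinates. The real zeros of a nonzero holomorphic function form a null set. Hence, if $\Phi\not\equiv0$, then $\Phi(\lambda,e^\lambda)\ne0$ for almost all stable real denominators. The same applies after clearing denominators, to pairs of parameter vectors, and with polynomial dependence on $B$. In particular, the functions $\lambda_j$, $z_j$ and the entries of $B$ are algebraically independent over $\mathbb C$.

**Lemma 3 (Confluence).** *Let $J'\subset\{1,\dots,n\}$ be nonempty, and put $m=n+|J'|$. Let $x_1,\dots,x_n$ be distinct positive numbers with $x_j<x_l$ for $j\in J'$ and $l\notin J'$. Set $z_j=sx_j$. After multiplication by an invertible matrix depending on $s$, the vector listing $f_j$ $(j\in J')$ and $f'_j$ $(1\le j\le n)$ converges to $(q^{-1},\dots,q^{-m})^\top$ as $s\downarrow0$, uniformly on $|q|\ge1/2$.*

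*Proof.* The vector with entries $f_j$ and $sf_j'$ equals $\sum_{k\ge0}s^kq^{-k-1}X_k(s)$. Here $X_k(s)$ lists the values of $(1-sx)x^k$ at $x_j$, $j\in J'$, and its derivatives at all $x_j$.

The matrix $X(s)=[X_0(s),\dots,X_{m-1}(s)]$ is invertible at $s=0$. A real null vector would give a polynomial $Q$ of degree less than $m$ with $Q(x_j)=0$ for $j\in J'$ and $Q'(x_j)=0$ for all $j$. By Rolle's theorem and the ordering of the nodes, $Q'$ has $|J'|-1$ further zeros. It thus has $m-1$ zeros, so $Q$ is constant, and hence zero.

Multiplication by $\operatorname{diag}(1,s^{-1},\dots,s^{1-m})X(s)^{-1}$ gives the claimed limit with error $O(s)$. □

**Lemma 4 (Generic nonsingularity).** *Fix real numerators $B_i$ and $B_i^*$, with every $B_i^*$ nonzero.*

*(i) There are distinct $\lambda_j<0$, distinct $z_j\in(0,1)$ and a constant $c\ne0$ such that $|\Theta/c-1|<1/2$ on $\mathbb T^d$ when both the system and the model are given the pole data $(\lambda,z)$.*

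*(ii) For every probability measure $P$ on $\mathbb T^d$, $\int\Theta\,dP\ne0$ for almost every pair of stable system and model denominators, and for almost every common choice of them.*

*Proof.* Fix distinct negative $\lambda_j$, $j\in J$, avoiding the zeros of the $B_i^*$. For $l\notin J$ put $\lambda_l=-\Lambda\xi_l$, with distinct $\xi_l>0$, and let $\Lambda\to\infty$ with $z$ fixed.

The coefficients $\ell_l(\lambda_j)$ and $\ell_l'(\lambda_j)$ in $\alpha_j$ and $\alpha_j^\circ$ tend to zero. If $l\in L_i$, then $|J_i|=m_i+1$, so (A.1) gives $c_l,c_l^*\to0$. For $j\in J$, both $c_j$ and $c_j^*$ converge, the latter to a nonzero limit. Consequently,

$$V\to V^\infty=\big(1,\ (f_j)_{j\in J},\ (z_jf_j')_{j}\big),\qquad W\to W^\infty=\big(1,\ (f_j)_{j\in J},\ ((1-f_j)H_i^\infty)_{i,\,j\in I_i}\big),$$

where the entry $1$ is present only if $n_0=1$, and
$$H_i^\infty=c_{i0}+\sum_{k\in J}c_{ik}f_k .$$
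The $c_{ik}$ do not depend on $z$. Moreover, $c_{ik}\ne0$ for $k\in J_i$, and $c_{i0}=0$ if $n_0=0$.

Now take $z_j=sx_j$ as in Lemma 3, with $J'=J$. Choose the nodes so that $\sum_{k\in J}c_{ik}/(x_l-x_k)\ne0$ for all $i$ and $l\in L_i$. Then $H_i^\infty(z_l)\ne0$ for small $s$.

The entries of $W^\infty$ are linearly independent. For $j\in J_i$, only $(1-f_j)H_i^\infty$ has a double pole at $z_j$. For $l\in L_i$, only $(1-f_l)H_i^\infty$ has a pole at $z_l$. The remaining entries are clearly independent. All entries lie in the $d$-dimensional space
$$\{Q/D:\deg Q<d\},\qquad D=\prod_{j=1}^n(q-z_j)\prod_{j\in J}(q-z_j),$$
so they are a basis of it. As $s\to0$, the basis $q^k/D$ of this space tends to $q^{k+n_0-d}$, $0\le k<d$.

Together with Lemma 3, this shows that invertible constant transformations of $V^\infty$ and $W^\infty$ both converge to $(q^{n_0-1},\dots,q^{n_0-d})^\top$, uniformly on $|q|\ge1/2$. For this limiting vector, (12) is identically $1$. A determinant $\det[V(q_k)]$ divided by $\Delta$ is, up to sign, a determinant of divided differences, and these converge uniformly on $\mathbb T^d$ by Cauchy's formula. Taking $s$ small and then $\Lambda$ large proves (i).

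The integral in (ii) is holomorphic in the discrete-time poles. It is polynomial in the continuous-time poles after multiplication by a fixed polynomial in them. By (i), neither it nor its restriction to equal pole data vanishes identically. Lemma 2 gives (ii). □

### A.3 Generic injectivity

We use three standard facts [15; 16, Section 1]. Let $\mathbb M\supset\mathbb C$ be a field, and let $\delta$ be its universal derivation into the $\mathbb M$-vector space of Kähler differentials over $\mathbb C$.

- **(F1)** If $\delta a$ lies in the span of $\delta a_1,\dots,\delta a_k$, then $a$ is algebraic over $\mathbb C(a_1,\dots,a_k)$.
- **(F2)** Each $\mathbb C$-derivation $\partial$ of $\mathbb M$ acts $\mathbb C$-linearly on differentials by $\mathcal L_\partial(a\,\delta b)=(\partial a)\,\delta b+a\,\delta(\partial b)$.
- **(F3)** If $\delta a=\sum_j\kappa_j\,\delta a_j/a_j$ with $\kappa_j\in\mathbb C$, then both sides are zero.

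Fact (F3) is usually stated for $\mathbb Q$-independent $\kappa_j$. The general case follows by choosing a basis of the additive group that they generate.

**Lemma 5 (Generic injectivity).** *Let $\zeta_0,\dots,\zeta_d\in\mathbb T$ be distinct, and put $F_k(\beta)=G_{\mathrm d}(\zeta_k,\beta)$ and $F=(F_0,\dots,F_d)$. For almost every $\beta\in\mathcal A$, each $\tilde\beta\in\mathcal A$ with $F(\tilde\beta)=F(\beta)$ belongs to $\mathcal E(\beta)$.*

*Proof. Step 1: reduction to a local symmetry.* Let $\mathcal A^\circ\subset\mathcal A$ be the set where the poles are simple and $\det[\psi(\zeta_k)]_{k=1}^d\ne0$. Its complement is null by Lemma 4(ii), so the image of the complement under $F$ has zero $d$-dimensional Hausdorff measure. On $\mathcal A^\circ$ the map $F$ is an immersion, hence locally bi-Lipschitz. The set of $\beta\in\mathcal A^\circ$ with a partner $\tilde\beta\notin\mathcal A^\circ$ is therefore null.

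Near each point of $\mathcal A^\circ$, the map $(F_1,\dots,F_d)$ extends to a biholomorphism. All pairs in $\mathcal A^\circ$ with equal $F$ thus lie on the graphs of countably many local biholomorphisms $\sigma$, defined on small complex balls, that preserve $F_1,\dots,F_d$. If $F_0\circ\sigma\not\equiv F_0$, then $\sigma$ contributes only a null set of $\beta$.

It remains to show that $F\circ\sigma\equiv F$ implies $G_{\mathrm d}(q,\sigma(\beta))\equiv G_{\mathrm d}(q,\beta)$. Let $\mathbb M$ be the field of meromorphic functions on the ball, and let a tilde denote composition with $\sigma$.

*Step 2: the tangent hyperplane.* There is a unique $\eta\in\mathbb C(\lambda,z)^{d+1}$ with $\eta_0=1$ and $\sum_k\eta_kV(\zeta_k)=0$. It annihilates the range of the Jacobian of $F$, which has rank $d$. Hence $\tilde\eta=\eta$. Define
$$R(x)=\sum_{k=0}^d\eta_kf_x(\zeta_k),\qquad Q_i=\sum_{l\in L_i}R(z_l)\ell_l .$$
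The rational function $R$ is nonzero, since the $\zeta_k$ are distinct. The equations for $\eta$ give

$$R(z_j)=Q_i(\lambda_j),\qquad z_jR'(z_j)=Q_i'(\lambda_j)\qquad(j\in I_i).\tag{A.3}$$

Let $I$ be the union of the $I_i$ with $\rho_i\ge1$. For $j\notin I$, (A.3) says that $R(z_j)=R'(z_j)=0$. As $\tilde\eta=\eta$, also $R(\tilde z_j)=0$.

Put $\omega_j=\delta z_j/z_j-\delta\lambda_j$. Differentiate (A.1) and substitute $\delta z_j=z_j(\delta\lambda_j+\omega_j)$. The coefficients of $\delta\lambda_j$ and $\delta B$ in $\delta F$ are the ordinary partial derivatives of $F$, which $\eta$ annihilates. Computing $\sum_k\eta_k\delta F_k$ in both sets of coordinates therefore gives

$$\sum_{j\in I}\chi_j\omega_j=\sum_{j\in I}\tilde\chi_j\tilde\omega_j,\qquad \chi_j:=c_jQ_i'(\lambda_j)\quad(j\in I_i).\tag{A.4}$$

*Step 3: the $\chi_j$, $j\in I$, are linearly independent over $\mathbb C$.* By Lemma 2 we may treat $\lambda$, $z$ and $B$ as independent variables.

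We first show that $Q_i'(0)\neq0$ if $\rho_i\ge1$. Otherwise $\eta$ also annihilates the values of $\alpha^+=\sum_{l\in L_i}\ell_l'(0)f_l$. The determinant of $(V,\alpha^+)$ at $\zeta_0,\dots,\zeta_d$ then vanishes identically. Fix $l_0\in L_i$ and take $\lambda_l=-\Lambda\xi_l$ as in Lemma 4. Then
$$\lambda_{l_0}\alpha^+=\sum_{l\in L_i}\frac{\xi_{l_0}}{\xi_l}\prod_{k\in L_i\setminus\{l\}}\frac{\xi_k}{\xi_k-\xi_l}\;f_l .$$
Let $\Lambda\to\infty$ and then $\xi_{l_0}\to0$. We find that the determinant of $(V^\infty,f_{l_0})$ vanishes for all $z$. But by Lemma 3 with $J'=J\cup\{l_0\}$, an invertible transformation of this vector tends to $d+1$ consecutive powers of $q$. Their determinant at distinct points of $\mathbb T$ is nonzero, a contradiction.

Each $\chi_j$, $j\in I_i$, is linear in $B_i$ and does not involve the other numerators. It therefore suffices to exclude relations within one block. Permuting the pairs $(\lambda_j,z_j)$, $j\in I_i$, preserves the span of $V$. It hence fixes $\eta$ and, by (A.3), $Q_i$, and it permutes the $\chi_j$. The space of relations is thus a permutation-invariant subspace of $\mathbb C^{n_i}$. If it is nonzero, it contains either $(1,\dots,1)$ or all differences of coordinate vectors.

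However, (A.2) applied to $Q_i'(x)-Q_i'(0)$ and to $xQ_i'(x)$ gives
$$\sum_{j\in I_i}\chi_j=Q_i'(0)B_i(0)\ne0,\qquad\sum_{j\in I_i}\lambda_j\chi_j=0 .$$
The first identity excludes $(1,\dots,1)$. The two together show that the $\chi_j$ are not all equal, because $\sum_{j\in I_i}\lambda_j\neq0$. This proves independence. Since $\sigma$ is biholomorphic, the $\tilde\chi_j$ are independent as well.

*Step 4: for $j\in I$, $\tilde z_j$ is algebraic over $\mathbb C(z_k:k\in I)$.* We follow the method of [15]. For each coordinate derivative $\partial$,
$$\mathcal L_\partial\omega_j=\delta(\partial z_j/z_j-\partial\lambda_j)=0,$$
and likewise $\mathcal L_\partial\tilde\omega_j=0$.

Extend the $\tilde\chi_j$ to a $\mathbb C$-basis $\{\phi_a\}$ of the span of all $\chi_j$ and $\tilde\chi_j$. Then (A.4) becomes $\sum_a\phi_a\varpi_a=0$, where each $\varpi_a$ is a combination of the $\omega_j$ and $\tilde\omega_j$ with constant coefficients. The form multiplying $\tilde\chi_j$ is $\tilde\omega_j-\sum_{k\in I}\kappa_{jk}\omega_k$ for some $\kappa_{jk}\in\mathbb C$.

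Repeated use of (F2) gives $\sum_a(\partial^{\mathbf m}\phi_a)\varpi_a=0$ for every multi-index $\mathbf m$. The vectors $(\partial^{\mathbf m}\phi_a)_a$ have full rank, because linearly independent analytic functions have linearly independent Taylor series. So every $\varpi_a$ is zero. In particular,
$$\delta\Big(\tilde\lambda_j-\sum_{k\in I}\kappa_{jk}\lambda_k\Big)=\frac{\delta\tilde z_j}{\tilde z_j}-\sum_{k\in I}\kappa_{jk}\frac{\delta z_k}{z_k}.$$
By (F3) the right side vanishes, and (F1) gives the claim.

*Step 5: matching the poles.* We have

$$c_0+\sum_lc_lf_{z_l}(\zeta_k)=\tilde c_0+\sum_l\tilde c_lf_{\tilde z_l}(\zeta_k),\qquad k=0,\dots,d.\tag{A.5}$$

Suppose that a subfield $\mathbb K\supset\mathbb C$ of $\mathbb M$ contains all $z_l$ and $\tilde z_l$, and that some $c_j$, $j\ge1$, is not in the $\mathbb K$-span of the other $c_l$. Apply to (A.5) a $\mathbb K$-linear functional that sends $c_j$ to $1$ and the other $c_l$ to $0$. Then $f_{z_j}$ agrees with a linear combination of $1$ and the $f_{\tilde z_l}$ at $d+1\ge n+2$ points. The difference has a numerator of degree at most $n+1$, so it is zero. Hence $z_j$ is one of the $\tilde z_l$. We apply this observation twice.

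First, let $\mathbb K$ be the algebraic closure of $\mathbb C(\lambda,z)$ in $\mathbb M$. It contains $\tilde z_l$ for $l\in I$ by Step 4, and for $l\notin I$ because $R(\tilde z_l)=0$. The entries of $B$ are algebraically independent over $\mathbb K$. In a block with $\rho_i=0$, the partial fraction coefficients are an invertible $\mathbb C(\lambda)$-linear image of the coefficients of $B_i$. Thus each $z_j$ with $j\notin I$ equals some $\tilde z_l$. Here $l\notin I$ by Step 4, since $z_j$ is transcendental over $\mathbb C(z_k:k\in I)$. By counting, $\{\tilde z_l\}_{l\notin I}=\{z_j\}_{j\notin I}$.

Second, let $\mathbb K$ be the algebraic closure of $\mathbb C(z)$ in $\mathbb M$. It now contains all $\tilde z_l$, and $(\lambda,B)$ are algebraically independent over it. Different blocks involve different numerators. Within a block with $\rho_i\ge1$, the substitution $B_i=1$, $\lambda_j=0$ in (A.1) gives $c_j=1$ and $c_l=0$ for $l\ne j$. So for $j\in I$, $c_j$ is not in the $\mathbb K$-span of the other $c_l$, and $z_j$ is one of the $\tilde z_l$.

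The two models therefore have the same discrete-time poles. Their difference has a numerator of degree at most $n$ and vanishes at $d+1>n$ points, so it is zero. For admissible real pairs, injectivity of the ZOH map gives $G(p,\tilde\beta)=G(p,\beta)$. □
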